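# Coverage of One-Sided Prediction via True Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that one-sided prediction (OSP) is a near-optimal relaxation of selective classification (SC). Gangrade, Kag and Saligrama showed that at target error $\varepsilon$ this relaxation loses at most $2\varepsilon$ in coverage, by bounding the overlap between its decision sets. We instead count only the true positives of each set. These cannot overlap, and the result follows from a single chain of inequalities, with no auxiliary lemma. The argument also lowers the gap to $\varepsilon$, which we show is the best possible constant.

## 1 Introduction

In selective classification, studied since Chow [Cho70], a classifier may decline to label an input. The aim is to maximise the probability of giving a label, called the coverage, while keeping the probability of a wrong label at most $\varepsilon$. The decision sets of the different classes must be disjoint, and so cannot be chosen independently.

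Gangrade, Kag and Saligrama [GKS21] remove this coupling. They divide the error budget among the classes, find for each class the largest set whose false positives fit its share, and resolve conflicts afterwards. Their main guarantee [GKS21, Prop. 1] is that the resulting classifier meets the error target, with coverage within $2\varepsilon$ of the optimum. The proof adds up the masses of the sets, and then needs a lemma to correct for multiple counting.

**Our Contributions.** We prove this guarantee without estimating any intersection. Since an example has only one label, any sets $\mathcal T_1,\dots,\mathcal T_K$ satisfy

$$\mathbb P\Big(X\in\bigcup_k\mathcal T_k\Big)\ \ge\ \sum_k \mathbb P(X\in\mathcal T_k,\ Y=k). \tag{1}$$

Indeed, the events on the right are disjoint, and each lies in the event on the left. Each term on the right involves just one class, and is controlled by the optimality of that class's set.

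This gives a gap of $\varepsilon$ in place of $2\varepsilon$. For the 'restricted' objective that underlies the training method of [GKS21], the same proof gives $\varepsilon$ in place of their $3\varepsilon$. We add an example showing that the constant is optimal in both cases, and a finite sample version.

### 1.1 Related Work

The **overlap argument** of [GKS21, §A.1] is the only earlier proof of the guarantee that we know. It first shows that

$$\sum_k\mathbb P\Big(X\in\mathcal T_k\cap\bigcup_{j\ne k}\mathcal T_j\Big)\le2\varepsilon,$$

by expanding each term over the labels, treating the label $k$ separately, applying a union bound, and exchanging a double sum. This quantity is then subtracted from the total mass. The introduction of that paper describes the gap as $\varepsilon$, but the bound stated and proved is $2\varepsilon$. The observation that a set's mass and its true positive mass differ by at most its error budget is also theirs [GKS21, §3]. They use it on top of the overlap lemma, whereas we combine it with (1) to dispense with the lemma.

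**Reliable learning and bracketing** are the closest antecedents of our argument. Kalai, Kanade and Mansour [KKM12] combine two one-sided learners into a binary abstaining classifier that competes with error-free ones (see also [KT14, Thm. 1]). Gangrade, Acar and Saligrama [GAS20, §2.2] split the abstention probability of an error-free binary classifier according to the label, which yields two decoupled objectives. Inequality (1) is the same splitting, kept as an inequality so that it tolerates errors and overlaps.

In **set-valued prediction**, Fisch et al. [FSJB22] maximise a true positive rate subject to a bound on the expected number of false positives. The sets $\mathcal T_k$ can be read as a predictor with such a bound, a view we use to recover the overlap lemma in §A.1.

## 2 Formulation and Results

**Notation.** The pair $(X,Y)$ has law $\mathbb P$ on $\mathcal X\times[1:K]$, and $\mathscr S$ is an arbitrary class of measurable subsets of $\mathcal X$. We abbreviate the event $X\in\mathcal S$ to $\mathcal S$, as in $\mathbb P(\mathcal S)$ and $\mathbb P(\mathcal S,Y=k)$. As in [GKS21], the maxima defining the problem and the scheme are taken to be attained.

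### 2.1 Formulation of SC

A selective classifier is a tuple of disjoint sets $\{\mathcal S_k\}$. It predicts $k$ on $\mathcal S_k$ and abstains elsewhere, so its error event is $\mathcal E_{\{\mathcal S_k\}}=\bigcup_k\{X\in\mathcal S_k,Y\ne k\}$. The optimal coverage at target error $\varepsilon\ge0$ is

$$C(\varepsilon;\mathscr S)=\max_{\mathcal S_1,\dots,\mathcal S_K\in\mathscr S}\ \sum_k\mathbb P(\mathcal S_k)\quad\text{s.t.}\quad\mathbb P(\mathcal E_{\{\mathcal S_k\}})\le\varepsilon,\quad\mathbb P(\mathcal S_j\cap\mathcal S_k)=0\ \text{ for }j\ne k. \tag{SC}$$

### 2.2 Relaxation and its Optimality Gap

An *allocation* is a vector $e\in[0,\infty)^K$ with $\sum_ke_k\le\varepsilon$. (In [GKS21], $e_k$ is written $\alpha_k\varepsilon$.) It sets one problem for each class:

$$\max_{\mathcal T\in\mathscr S}\ \mathbb P(\mathcal T)\quad\text{s.t.}\quad\mathbb P(\mathcal T,Y\ne k)\le e_k. \tag{OSP-$k$}$$

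The scheme of [GKS21] has three steps.

- For every allocation $e$ under which all $K$ problems are feasible, take any solution $\mathcal T^e_k$ of (OSP-$k$) for each $k$.
- Give each contested point to its smallest label, by setting $\mathcal S_k^e=\mathcal T_k^e\setminus\bigcup_{j<k}\mathcal T_j^e$.
- Output the tuple $\{\mathcal S^e_k\}$ whose coverage, $\sum_k\mathbb P(\mathcal S_k^e)=\mathbb P(\bigcup_k\mathcal T_k^e)$, is largest.

The scheme is improper, in that its output sets may lie outside $\mathscr S$. The *restricted* scheme is identical, except that the objective of (OSP-$k$) is $\mathbb P(\mathcal T,Y=k)$.

The following contains [GKS21, Prop. 1]. It is proved in §A.1 by applying (1) at the allocation that an optimal classifier spends.

**Proposition 1.** *The sets $\{\mathcal S_k\}$ output by either scheme are pairwise disjoint, and satisfy*

$$\mathbb P(\mathcal E_{\{\mathcal S_k\}})\le\varepsilon\qquad\text{and}\qquad\sum_k\mathbb P(\mathcal S_k)\ge C(\varepsilon;\mathscr S)-\varepsilon.$$

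### 2.3 Tightness of the Gap

Inequality (1) gives no credit for false positives. In the worst case they deserve none, since one class may spend the whole budget on points that another class already covers. An example with threshold sets, given in §A.2, shows the following.

**Proposition 2.** *Let $K\ge2$, $0<\varepsilon<1/3$ and $0<\eta<1-3\varepsilon$. There are a law $\mathbb P$ and a class $\mathscr S$ of four sets for which every output of either scheme has coverage at most $C(\varepsilon;\mathscr S)-\varepsilon+\eta$.*

### 2.4 Finite Sample Properties

The right side of (1) can be estimated one class at a time, so the argument passes to samples without any complexity bound for unions or intersections. Let $\widehat{\mathbb P}$ be the empirical law of $n$ i.i.d. examples, let $\mathscr S$ have VC dimension $d<\infty$, and for $\delta\in(0,1)$ put

$$\Delta=\sqrt{\frac{32\,\big(d\log(n+1)+\log(16K/\delta)\big)}{n}}.$$

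The *empirical* scheme runs the first two steps under $\widehat{\mathbb P}$ at target error $\varepsilon+K\Delta$, and then selects the allocation that maximises $\sum_k\widehat{\mathbb P}(\mathcal T_k^e,Y=k)$.

**Proposition 3.** *With probability at least $1-\delta$, the empirical scheme outputs disjoint sets with*

$$\mathbb P(\mathcal E_{\{\mathcal S_k\}})\le\varepsilon+2K\Delta\qquad\text{and}\qquad\sum_k\mathbb P(\mathcal S_k)\ge C(\varepsilon;\mathscr S)-\varepsilon-2K\Delta.$$

The proof is in §A.3. Like the generalisation analysis of [GKS21], it uses the classical VC inequality. Propositions 1 and 2 use no outside result.

## 3 Conclusion

The near-optimality of OSP rests on two facts. Given the same false positive budget, a one-sided solution has at least as much true positive mass as the corresponding set of an optimal classifier. True positives of different classes are disjoint. The relaxation therefore loses no more coverage than the optimal classifier gains from its own mistakes, which is at most $\varepsilon$.

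## A Appendix to §2

### A.1 Proof of Proposition 1

*Proof.* For any allocation $e$, the sets $\mathcal S_k^e\subset\mathcal T_k^e$ are disjoint by construction, and their error is at most $\sum_k\mathbb P(\mathcal T_k^e,Y\ne k)\le\sum_k e_k\le\varepsilon$.

Now let $\{\mathcal S_k^*\}$ solve (SC), and take $e_k=\mathbb P(\mathcal S_k^*,Y\ne k)$. The $\mathcal S_k^*$ are almost surely disjoint, so $\sum_ke_k=\mathbb P(\mathcal E_{\{\mathcal S_k^*\}})\le\varepsilon$. Thus $e$ is an allocation, under which $\mathcal S_k^*$ is feasible for (OSP-$k$). Then

$$\sum_k\mathbb P(\mathcal S_k)\ \ge\ \mathbb P\Big(\bigcup_k\mathcal T_k^e\Big)\ \ge\ \sum_k\mathbb P(\mathcal T_k^e,Y=k)\ \ge\ \sum_k\big(\mathbb P(\mathcal S_k^*)-e_k\big)\ \ge\ C(\varepsilon;\mathscr S)-\varepsilon.$$

The first inequality holds because the scheme picks the best allocation, and the second is (1). The third holds because $\mathbb P(\mathcal T_k^e)\ge\mathbb P(\mathcal S_k^*)$ and $\mathbb P(\mathcal T_k^e,Y\ne k)\le e_k$. For the restricted scheme, the third is just the optimality of $\mathcal T_k^e$, since $\mathbb P(\mathcal S_k^*)-e_k=\mathbb P(\mathcal S_k^*,Y=k)$. ∎

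*Remark.* The overlap lemma of [GKS21] is not needed above, but it also follows from the uniqueness of the label. Fix any allocation $e$, and let $N$ be the number of sets $\mathcal T_k^e$ that contain $X$. At least $N-1$ of these are false positives, so $\mathbb E[(N-1)_+]\le\sum_ke_k\le\varepsilon$. Hence the contested region has mass $\mathbb P(N\ge2)\le\varepsilon$, and the sum displayed in §1.1 equals $\mathbb E[N\mathbf 1\{N\ge2\}]\le2\,\mathbb E[(N-1)_+]\le2\varepsilon$.

### A.2 Proof of Proposition 2

*Proof.* Let $X$ be uniform on $[0,1]$. Set $Y=1$ if $X\in(\varepsilon,1-\varepsilon]$, and $Y=2$ otherwise. Take $\mathscr S=\{\varnothing,\mathcal A,\mathcal B,\mathcal D\}$, where

$$\mathcal A=[0,1-\varepsilon-\eta],\qquad\mathcal B=(\varepsilon,1],\qquad\mathcal D=(1-\varepsilon,1].$$

The classifier that predicts $1$ on $\mathcal A$ and $2$ on $\mathcal D$, with all other sets empty, errs only on $[0,\varepsilon]$. So $C(\varepsilon;\mathscr S)\ge1-\eta$.

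However, $\mathcal A$ never solves a one-sided problem. For $k\ne1$ it is infeasible, since

$$\mathbb P(\mathcal A,Y\ne k)\ge\mathbb P(\mathcal A,Y=1)=1-2\varepsilon-\eta>\varepsilon.$$

For $k=1$, both $\mathcal A$ and $\mathcal B$ have false positive mass $\varepsilon$, and $\mathcal B$ is better by $\eta$ under either objective.

No other member of $\mathscr S$ meets $[0,\varepsilon]$. Hence, under every allocation, the coverage is at most $1-\varepsilon\le C(\varepsilon;\mathscr S)-\varepsilon+\eta$. ∎

### A.3 Proof of Proposition 3

We use two classical facts, under the usual measurability conventions [DGL96, Thm. 12.5 and Ch. 13]. First, if a family of events picks out at most $s$ subsets of any $n$ points, then the probability that $|\widehat{\mathbb P}-\mathbb P|$ exceeds $t$ on some event of the family is at most $8s\exp(-nt^2/32)$. Second, a class of VC dimension $d$ picks out at most $(n+1)^d$ subsets of any $n$ points.

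*Proof.* The events $\{X\in\mathcal S,Y=k\}$ and $\{X\in\mathcal S,Y\ne k\}$, for $\mathcal S\in\mathscr S$ and $k\in[1:K]$, pick out at most $2K(n+1)^d$ subsets. So with probability at least $1-\delta$, the laws $\widehat{\mathbb P}$ and $\mathbb P$ differ by at most $\Delta$ on all of them. Assume that this holds.

Let $\{\mathcal S_k^*\}$ solve (SC), and take $e_k=\widehat{\mathbb P}(\mathcal S_k^*,Y\ne k)$. Then $\sum_ke_k\le\varepsilon+K\Delta$, and each $\mathcal S_k^*$ is feasible for its empirical problem, so the scheme considers $e$. As in §A.1,

$$\widehat{\mathbb P}(\mathcal T_k^e,Y=k)\ \ge\ \widehat{\mathbb P}(\mathcal S_k^*)-e_k\ =\ \widehat{\mathbb P}(\mathcal S_k^*,Y=k).$$

Write $\{\mathcal T_k\}$ for the one-sided solutions at the selected allocation. By (1) and the selection rule,

$$\begin{aligned}\sum_k\mathbb P(\mathcal S_k)\ &\ge\ \sum_k\widehat{\mathbb P}(\mathcal T_k,Y=k)-K\Delta\ \ge\ \sum_k\widehat{\mathbb P}(\mathcal S_k^*,Y=k)-K\Delta\\ &\ge\ \sum_k\mathbb P(\mathcal S_k^*,Y=k)-2K\Delta\ \ge\ C(\varepsilon;\mathscr S)-\varepsilon-2K\Delta.\end{aligned}$$

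Finally, the sets $\mathcal S_k\subset\mathcal T_k$ are disjoint, and their error is at most $\sum_k\widehat{\mathbb P}(\mathcal T_k,Y\ne k)+K\Delta\le\varepsilon+2K\Delta$. ∎
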